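\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{lemma}[definition]{Lemma}

\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title[Decomposition of Overlapping Window Statistics]{A Short Proof of the Spectral Decomposition of Overlapping Window Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The asymptotic variance of a sliding-window statistic of $k$ consecutive i.i.d.\ observations is the quadratic form of a covariance operator whose eigenvalues lie among $0,1,\dots,k$. Alhakim recently expressed the spectral components of any window function through its marginal integrals, and identified the eigenvalue-one component with the information gained by enlarging the window. His proof combines an induction with a structure theorem of Alhakim, Kawczak and Molchanov.

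We give a short proof that needs neither. Multiplying two telescoping sums splits the window function into pieces supported on blocks, and one conditional expectation shows that the covariance operator sends each piece to the sum of its translates. The decomposition theorem and the structure theorem both follow, for an arbitrary state space and all square-integrable window functions.
\end{abstract}

\maketitle

\section{Introduction}

A common way to look for local structure in a sequence $X_1,X_2,\dots$ is to slide a window of length $k$ along it and form the sum
\[
\sum_{t=1}^{n} f(X_t,\dots,X_{t+k-1}).
\]
Good's serial test \cite{Good} is a classical example. Overlapping windows are correlated even if the observations are independent, and the asymptotic variance of the sum is governed by a covariance operator $B_k$ acting on the function $f$.

For i.i.d.\ observations, Alhakim \cite{A04} and Alhakim, Kawczak and Molchanov \cite{AKM} showed that $B_k$ has its spectrum in $\{0,1,\dots,k\}$, and \cite[Theorem 2]{AKM} locates the eigenspaces inside explicit auxiliary subspaces. The main theorem of Alhakim's recent paper \cite[Theorem 3.1]{A26a} makes this constructive. It computes the auxiliary and spectral components of $f$ from marginal integrals, and in particular it extracts the incremental component, the part of $f$ that shorter windows do not detect. The proof checks the centering of the proposed components, sums them by an induction on partial sums, adds the last two levels separately, and then appeals to \cite{AKM} for every spectral assertion. A sequel \cite{A26b} treats Markov chains. It obtains the eigenfunctions by following block functions through the powers of the transition operator and its adjoint, and it decomposes $f$ by projecting onto one block length after another.

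The purpose of this note is to derive all of \cite[Theorem 3.1]{A26a}, together with the results of \cite{AKM} on which it rests, from two elementary observations. First, the identity operator on centered functions can be telescoped by integrating out the variables from the left, and also from the right. The nonzero terms in the product of these two sums are exactly the components of \cite{A26a}. Their support, their centering and the fact that they add up to $f$ can all be read off from the factors. Second, $B_k$ adds up all translates of a function and conditions on the window. If a block function is centered at both ends, then the translates that fit in the window are unchanged and the others vanish.

The argument uses only Fubini's theorem and the orthogonality of eigenvectors of a self-adjoint operator. It has no induction or choice of basis, and it treats all levels at once. The statements are due to the authors named above, and our contribution is the proof. Its ingredients have classical precedents, which are credited at the end of Section 3. We quote \cite{A04,AKM} from their restatements in \cite{A26a,A26b} and have not compared our argument with their original proofs.

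Section 2 fixes the notation. Section 3 proves the theorem and records its consequences for the variance and the incremental component. Section 4 illustrates the method on a trend statistic, and Section 5 contains closing remarks.

\section{The Window Process and Its Covariance Operator}

\subsection{Window functions}

Let $\{X_t\}_{t\in\mathbb Z}$ be i.i.d.\ with law $\nu$ on a measurable space $\mathcal X$, and write $\pi_m=\nu^{\otimes m}$. Fix $k\ge1$ and put $Y_t=(X_t,\dots,X_{t+k-1})$. We denote by $\mathcal H_k$ the space of real functions in $L^2(\pi_k)$ with mean zero. Windows at distance $k$ or more are independent, so for $f\in\mathcal H_k$ the variance of $n^{-1/2}\sum_{t=1}^n f(Y_t)$ converges to
\[
\sigma^2(f)=\sum_{|r|<k}\mathbb E\bigl[f(Y_{1+r})f(Y_1)\bigr].
\]

\subsection{The covariance operator}

The Markov chain $\{Y_t\}$ has transition operator
\[
Pf(x_1,\dots,x_k)=\int f(x_2,\dots,x_k,\xi)\,\nu(d\xi),
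\]
and its covariance operator is the self-adjoint operator on $\mathcal H_k$ given by
\[
B_k=I+\sum_{r=1}^{k-1}\bigl(P^r+(P^*)^r\bigr).
\]
For $r\ge0$ we have $P^rf(Y_1)=\mathbb E[f(Y_{1+r})\mid Y_1]$. By stationarity, $\langle f,P^rh\rangle=\mathbb E[f(Y_{1-r})h(Y_1)]$ for all $h\in L^2(\pi_k)$, which says that $(P^*)^rf(Y_1)=\mathbb E[f(Y_{1-r})\mid Y_1]$. Hence
\begin{equation}\label{E:B}
B_kf(Y_1)=\sum_{|r|<k}\mathbb E\bigl[f(Y_{1+r})\mid Y_1\bigr],
\end{equation}
and $\sigma^2(f)=\langle B_kf,f\rangle$. For $\ell=0,\dots,k$ we set $\mathcal L_\ell=\ker(B_k-\ell I)$. Nothing about these spaces is assumed in advance.

\subsection{The auxiliary subspaces}

The next definition is that of \cite[Definition 2.1]{A26a}, with a notation for translates.

\begin{definition}
Let $\mathcal C_m$ consist of those $\phi\in L^2(\pi_m)$ whose integral in the first variable and whose integral in the last variable both vanish. For $1\le\ell\le k$ and $m=k-\ell+1$, a function $\phi\in\mathcal C_m$ can be placed in the window in $\ell$ positions:
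\[
T_i\phi(x_1,\dots,x_k)=\phi(x_i,\dots,x_{i+m-1}),\qquad i=1,\dots,\ell.
\]
The auxiliary subspace of level $\ell$ and its kernel part are
\[
\mathcal S_\ell=\{T_1\phi_1+\dots+T_\ell\phi_\ell:\ \phi_1,\dots,\phi_\ell\in\mathcal C_m\},
\qquad
\mathcal L_0^{(\ell)}=\mathcal S_\ell\cap\mathcal L_0 .
\]
\end{definition}

\begin{remark}\label{R:orth}
Functions $T_i\phi$ and $T_j\psi$ of this kind that occupy different blocks are orthogonal. Indeed, one block has an endpoint outside the other, and we may integrate in that variable first. In particular the $\mathcal S_\ell$ are mutually orthogonal, as noted in \cite[Remark 2.2]{A26a}.
\end{remark}

\section{The Decomposition and the Incremental Component}

\subsection{The covariance operator on a block}

\begin{lemma}\label{L:block}
Let $1\le i\le\ell\le k$, $m=k-\ell+1$ and $\phi\in\mathcal C_m$. Then
\begin{equation}\label{E:block}
B_kT_i\phi=T_1\phi+\dots+T_\ell\phi .
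\end{equation}
Consequently, for $s=\sum_i T_i\phi_i\in\mathcal S_\ell$, the function
\[
\bar s=\sum_{j=1}^{\ell}T_j\bar\phi,
\qquad\text{where }\ \bar\phi=\frac{\phi_1+\dots+\phi_\ell}{\ell},
\]
lies in $\mathcal S_\ell\cap\mathcal L_\ell$, and $s-\bar s$ lies in $\mathcal L_0^{(\ell)}$.
\end{lemma}

\begin{proof}
By \eqref{E:B}, $B_kT_i\phi(Y_1)$ is the sum over $|j-i|<k$ of
\[
\mathbb E\bigl[\phi(X_j,\dots,X_{j+m-1})\mid X_1,\dots,X_k\bigr].
\]
For $1\le j\le\ell$ the block lies in the window, and the term is $T_j\phi(Y_1)$. For any other $j$ an endpoint of the block lies outside the window, and integrating in that variable first gives $0$. This proves \eqref{E:block}. Applying \eqref{E:block} to each summand of $s$ and of $\bar s$ gives $B_ks=\ell\bar s=B_k\bar s$, which is the second assertion.
\end{proof}

\subsection{The decomposition theorem}

Let $f\in\mathcal H_k$. For $1\le i\le\ell\le k$, let $f_\ell^{(i)}$ be the integral of $f$ over all variables other than $x_i,\dots,x_{i+k-\ell}$, regarded as a function on $\mathcal X^k$. For $\ell>k$ no variable is retained, and we put $f_\ell^{(i)}=\int f\,d\pi_k=0$. Define
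\begin{equation}\label{E:g}
g_\ell^{(i)}=f_\ell^{(i)}-f_{\ell+1}^{(i)}-f_{\ell+1}^{(i+1)}+f_{\ell+2}^{(i+1)},
\qquad
s_\ell=\sum_{i=1}^{\ell}g_\ell^{(i)}.
\end{equation}
These are the functions of \cite[Theorem 3.1]{A26a}. The separate formulas given there for $\ell=k-1$ and $\ell=k$ are \eqref{E:g} with its zero terms omitted.

Parts (a) and (b) below are that theorem. Part (c), together with Lemma~\ref{L:block}, contains the results that \cite{A26a} imports from \cite{AKM}.

\begin{theorem}\label{T:main}
Let $f\in\mathcal H_k$.
\begin{enumerate}
\item[(a)] We have $g_\ell^{(i)}=T_i\phi_{\ell,i}$ with $\phi_{\ell,i}\in\mathcal C_{k-\ell+1}$. Thus $s_\ell\in\mathcal S_\ell$, and moreover
\[
f=s_1+\dots+s_k .
\]
\item[(b)] Put $\bar\phi_\ell=(\phi_{\ell,1}+\dots+\phi_{\ell,\ell})/\ell$, $f_\ell=\sum_{j=1}^\ell T_j\bar\phi_\ell$ and $f_0^{(\ell)}=s_\ell-f_\ell$. Then $f_\ell\in\mathcal L_\ell$, $f_0^{(\ell)}\in\mathcal L_0^{(\ell)}$, and
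\[
f=f_0+f_1+\dots+f_k,\qquad f_0=\sum_{\ell=1}^k f_0^{(\ell)},
\]
is the orthogonal spectral decomposition of $f$. In particular, $f_1=s_1$.
\item[(c)] There are orthogonal decompositions
\[
\mathcal H_k=\mathcal L_0\oplus\dots\oplus\mathcal L_k,
\qquad
\mathcal S_\ell=\mathcal L_\ell\oplus\mathcal L_0^{(\ell)}\quad(1\le\ell\le k),
\]
and $\mathcal S_1=\mathcal L_1$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $A_j$ be the operator on $L^2(\pi_k)$ that integrates out $x_j$. The $A_j$ commute by Fubini's theorem, and $A_j(I-A_j)=0$. For $1\le a,b\le k$, put
\[
U_a=A_1\cdots A_{a-1}(I-A_a),\qquad V_b=(I-A_b)A_{b+1}\cdots A_k .
\]
Both $\sum_aU_a$ and $\sum_bV_b$ telescope to $I-A_1\cdots A_k$, which fixes $f$. If $a>b$, then $U_aV_b$ contains the factor $A_b(I-A_b)$ and vanishes. Therefore
\begin{equation}\label{E:product}
f=\Bigl(\sum_aU_a\Bigr)\Bigl(\sum_bV_b\Bigr)f=\sum_{1\le a\le b\le k}U_aV_bf .
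\end{equation}
Write the pairs $a\le b$ as $(a,b)=(i,i+k-\ell)$ with $1\le i\le\ell\le k$. Multiplying out $I-A_a$ and $I-A_b$ gives the four terms of \eqref{E:g}, so $U_aV_bf=g_\ell^{(i)}$. The factors $A_j$ with $j<a$ or $j>b$ show that this function depends only on $x_a,\dots,x_b$. The factors $I-A_a$ and $I-A_b$ show that its integrals in $x_a$ and in $x_b$ vanish. This proves (a).

(b) Lemma~\ref{L:block}, applied to $s_\ell$, gives $f_\ell\in\mathcal S_\ell\cap\mathcal L_\ell$ and $f_0^{(\ell)}\in\mathcal L_0^{(\ell)}$. Summing over $\ell$ gives $f=f_0+\dots+f_k$. The spaces $\mathcal L_0,\dots,\mathcal L_k$ are mutually orthogonal because $B_k$ is self-adjoint, so $f_\ell$ is the orthogonal projection of $f$ onto $\mathcal L_\ell$. For $\ell=1$ the average has one term, so $f_1=s_1$.

(c) By (b), the $\mathcal L_\ell$ span $\mathcal H_k$. If $f\in\mathcal L_\ell$ with $\ell\ge1$, then $f=f_\ell\in\mathcal S_\ell$. Thus $\mathcal L_\ell\subset\mathcal S_\ell$, and Lemma~\ref{L:block} gives $\mathcal S_\ell=\mathcal L_\ell\oplus\mathcal L_0^{(\ell)}$. For $\ell=1$ we have $\bar s=s$ in that lemma, so $\mathcal S_1=\mathcal L_1$.
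\end{proof}

The variance formula and the result on symmetric functions \cite[Theorem 3.3]{A26a} now follow directly.

\begin{corollary}\label{C:variance}
For $f\in\mathcal H_k$,
\[
\sigma^2(f)=\sum_{\ell=1}^k\ell\,\|f_\ell\|^2=\sum_{\ell=1}^k\ell^2\,\|\bar\phi_\ell\|^2 .
\]
If $f$ is invariant under permutations of its arguments, then $s_\ell=f_\ell$ for $1\le\ell\le k$, and $f_0=0$.
\end{corollary}

\begin{proof}
The first equality is $\sigma^2(f)=\langle B_kf,f\rangle$, and the second follows from Remark~\ref{R:orth}. If $f$ is symmetric, then all blocks of a given length carry the same marginal function. By \eqref{E:g}, $\phi_{\ell,i}$ does not depend on $i$, and so it equals $\bar\phi_\ell$.
\end{proof}

\subsection{The incremental component}

Let $\mathcal W_{k-1}\subset L^2(\pi_k)$ be the space of sums $u(x_1,\dots,x_{k-1})+v(x_2,\dots,x_k)$ with $u$ and $v$ square integrable. In \cite{A26a}, the part of $f$ orthogonal to $\mathcal W_{k-1}$ is interpreted as the information that first appears at window size $k$.

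\begin{corollary}
We have $\mathcal W_{k-1}^\perp=\mathcal L_1$, and the projection of $f\in\mathcal H_k$ onto this space is $f_1=(I-A_1)(I-A_k)f$.
\end{corollary}

\begin{proof}
The space $\mathcal W_{k-1}$ is the sum of the ranges of the orthogonal projections $A_k$ and $A_1$. Its orthogonal complement is therefore $\ker A_1\cap\ker A_k=\mathcal S_1=\mathcal L_1$. Finally, $f_1=s_1=U_1V_kf$.
\end{proof}

\subsection*{Comparison with earlier decompositions}

The operators $U_a$ and $V_b$ are the usual martingale differences for the two orders in which the variables can be revealed. Their products coarsen the decomposition of Hoeffding \cite{Hoeffding} and Efron and Stein \cite{ES}: the function $U_aV_bf$ is the sum of the Hoeffding components whose index set has minimum $a$ and maximum $b$. For a finite alphabet with the uniform law, Philippakis, Mallinar, Pandit and Belkin \cite{PMPB} use the corresponding tensor basis, made of words padded by constants on both sides, to diagonalize the de Bruijn graph Laplacian.

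Since $P^r(P^*)^r=A_1\cdots A_r$ and $(P^*)^rP^r=A_{k-r+1}\cdots A_k$ for $r\le k$, the operator $P$ is a power partial isometry. Multiplying differences of commuting range and source projections is the device behind the Halmos--Wallen decomposition of such operators \cite{HW}; see also \cite{HRT}. Formula \eqref{E:product} is a concrete instance of that idea, and it does not use their theorem.

The averaging formula in Lemma~\ref{L:block} is from \cite[Theorem 2]{AKM}. The closest argument to its proof that we know is in \cite[Sections 4.3 and 4.4]{A26b}, which iterates $P$ and $P^*$ separately on the translates and collects coefficients. Section 4.4 of that paper also observes that, for functions of one variable, the image under $B_k$ does not depend on the position. Formula \eqref{E:B} lets us handle both directions and all block lengths in one step.

\section{Application: A Trend Statistic}

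Let $\nu$ have a continuous distribution function $F$ on $\mathbb R$, and consider
\[
K(x_1,\dots,x_k)=\sum_{\Delta=1}^{k-1}\alpha_\Delta\sum_{j=1}^{k-\Delta}\sgn(x_{j+\Delta}-x_j).
\]
In \cite{A26a} the component $K_1$ is computed, and the variance of $K$ is found by a separate covariance calculation. Lemma~\ref{L:block} gives all the components together. Put $u=2F-1\in\mathcal C_1$ and define $h$ by
\[
\sgn(y-x)=h(x,y)+u(y)-u(x).
\]
Since $\int\sgn(y-x)\,\nu(dx)=u(y)$ and $h$ is antisymmetric, we have $h\in\mathcal C_2$. The three terms on the right are orthogonal and $\|u\|^2=1/3$, so $\|h\|^2=1/3$.

By \eqref{E:block}, each difference $u(x_{j+\Delta})-u(x_j)$ lies in $\mathcal L_0$. The functions $h(x_j,x_{j+\Delta})$, $1\le j\le k-\Delta$, are the translates of a single element of $\mathcal C_{\Delta+1}$, so their sum lies in $\mathcal L_{k-\Delta}$. Hence $K_k=0$ and
\[
K_{k-\Delta}=\alpha_\Delta\sum_{j=1}^{k-\Delta}h(x_j,x_{j+\Delta}),\qquad 1\le\Delta\le k-1 .
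\]
Corollary~\ref{C:variance} now gives $\sigma^2(K)=\frac13\sum_{\Delta=1}^{k-1}(k-\Delta)^2\alpha_\Delta^2$, in agreement with \cite[Proposition 4.5]{A26a}.

\section{Concluding Remarks}

The proof consists of the two identities \eqref{E:block} and \eqref{E:product}. The first says that $B_k$ acts on $\mathcal S_\ell$ as the $\ell\times\ell$ matrix of ones, so the eigenvalue $\ell$ counts the positions available to a block of length $k-\ell+1$. The second says that the spaces $\mathcal S_\ell$ account for every centered window function.

Neither identity uses the inner product in an essential way. If $B_k$ is defined by \eqref{E:B}, the same proofs give the decomposition of Theorem~\ref{T:main} into eigenfunctions for every centered $f\in L^1(\pi_k)$. Square integrability is needed only for orthogonality and for the variance formula.

\end{document}
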